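# Non-existence of Nash Equilibria in Macroscopic Market Making Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the macroscopic market making game of Guo and Jin, every agent competes with the best quote of her rivals. We show that this game can fail to have an equilibrium. Take $N\ge4$ agents with exponential intensity, a common constant terminal penalty and no running penalty. We construct initial inventories and bounded, strictly positive, random order flows for which there is no open-loop Nash equilibrium in bounded strategies adapted to the Brownian filtration. The proof uses the order flow alone to give the decoupling field prescribed near-singularities. These are then chained so that any equilibrium would be a strong solution of a Tsirelson equation.

## 1. Introduction

This paper asks whether competition among market makers always has an equilibrium. In the inventory models of Ho and Stoll [10] and Avellaneda and Stoikov [1], a single dealer skews her quotes to manage her position. Competitive versions with discrete orders appear in [11] and [4]. Guo and Jin [7] built a game on the macroscopic model of [9], where market orders arrive at random rates. The share won by a dealer is a decreasing function, called the intensity, of the distance from her quote to the best competing quote. One of their aims is to derive price impact from the equilibrium quotes, which presupposes that an equilibrium exists.

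For agents with common penalties, [7] proves existence and uniqueness when the intensity is linear. For non-linear intensities, it reduces the question to a backward stochastic Riccati equation by extending the decoupling method of [12]. That equation is solved for two agents, and for any number of agents when the data are deterministic and there is no running penalty. The same paper shows that the $N$-player game is governed by four of its players, but leaves this non-linear four-player game with random order flows unresolved. Later results for many dealers modify the model. Independent diffusions are added to the inventories in [8], and Boyce and Neuman [2] use an intensity that is linear in the distance to the average quote.

*Contribution*: We prove that the missing existence theorem is false (Theorem 2.1). It fails for every $N\ge4$, with the exponential intensity, a common constant terminal penalty and no running penalty. By [7], the same game has a unique equilibrium when the order flows are deterministic. Randomness of the order flow alone can therefore destroy equilibrium. The outline is as follows.

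- Section 2 states the theorem and reduces it to a three-dimensional forward-backward stochastic differential equation (FBSDE). Section 3 introduces two ways of building new order flows from old ones.
- Section 4 uses them to shape the decoupling field (Proposition 4.5). Section 5 obtains uniformly bounded order flows under which quotes respond, with arbitrarily high sensitivity, in a prescribed way (Proposition 5.3).
- Section 6 chains infinitely many of these order flows and proves the theorem.

We now describe the argument in more detail. No coefficient of the game is at our disposal, apart from two bounded order flows. With four agents, however, the two shortest and the two longest can be separated so that bid orders and ask orders respond to different pairs. One pair can then be used to change what the other pair reacts to. Iterating this produces positive feedback, and tuning the feedback almost to its critical value amplifies tiny inventory differences. We arrange such amplifiers at times decreasing to $0$. Each forces the inventories to copy a sign from the preceding one and multiply it by a fresh coin toss. The resulting sign is independent of the whole Brownian motion, so it cannot be adapted.

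This last step is Tsirelson's argument [13], in the discrete form surveyed in [15]. The equations without strong solutions in [3] and [14] build Tsirelson's example into their coefficients. Here the coefficients are fixed analytic functions, and the mechanism comes from the equilibrium feedback. A portfolio game without equilibrium was found by Frei and dos Reis [6] through a different mechanism, the failure of a quadratic backward system.

Our order flows are specially constructed and are not bounded away from zero. We make no claim about three agents, approximate equilibria, closed-loop equilibria or non-Brownian filtrations.

*Notation*: $W$ is a Brownian motion of any fixed dimension, $(\mathcal F_t)$ is its augmented filtration, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Subscripts on vectors denote coordinates, and superscripts on vectors are labels. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The *mirror image* of $(x_1,x_2,x_3)$ is $(x_3,x_2,x_1)$. We write $\nabla$ for gradients and Jacobian matrices.

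## 2. Exponential Market Making Game

Fix $T,\gamma,A>0$. The ask and bid *order flows* $a,b$ are progressively measurable, bounded and strictly positive. Agent $i\in\{1,\dots,N\}$ chooses progressively measurable price gaps $\delta^{i,a},\delta^{i,b}$ with values in $[-\xi,\xi]$. She sells and buys at the rates
$$v^{i,a}_t=a_t\,e^{-\gamma(\delta^{i,a}_t-\min_{j\ne i}\delta^{j,a}_t)},\qquad v^{i,b}_t=b_t\,e^{-\gamma(\delta^{i,b}_t-\min_{j\ne i}\delta^{j,b}_t)}.$$
Her inventory is $Q^i_t=q^i_0+\int_0^t(v^{i,b}_s-v^{i,a}_s)\,ds$, and she maximizes
$$J^i=\mathbb E\Big[\int_0^T\big(\delta^{i,a}_tv^{i,a}_t+\delta^{i,b}_tv^{i,b}_t\big)\,dt-A\,(Q^i_T)^2\Big].$$
A profile is a *Nash equilibrium* if no agent can increase her objective while the other agents' processes stay fixed. This is the game of [7, Section 3] with $\Lambda(\delta)=e^{-\gamma\delta}$, $\phi^i=0$ and $A^i=A$.

**Theorem 2.1.** *Let $N\ge4$ and $T,\gamma,A>0$. There are initial inventories, bounded strictly positive order flows and a constant $\xi_0$ such that, for every $\xi\ge\xi_0$, the game has no Nash equilibrium. In particular, it has none when all bounded strategies are admissible.*

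The order flows will depend only on the first coordinate of $W$. Thus additional Brownian signals, on which the agents might coordinate, do not restore existence.

We use one result from [7, Section 3], the necessary part of the stochastic maximum principle. It states that every equilibrium satisfies, $dt\times d\mathbb P$-a.e.,
$$\delta^{i,a}=(\tfrac1\gamma+Y^i)\vee(-\xi)\wedge\xi,\qquad \delta^{i,b}=(\tfrac1\gamma-Y^i)\vee(-\xi)\wedge\xi,\qquad Y^i_t=-2A\,\mathbb E_t[Q^i_T].\tag{2.1}$$
The next lemma is the ordering property and four-player reduction of [7]. We include a short proof for our case. Define
$$\begin{aligned}F^b(u)&=\big(2\sinh u_1,\ e^{-u_1}(1-e^{-u_2}),\ e^{-u_1-u_2}(1-e^{-u_3})\big),\\ F^a(u)&=\big(e^{-u_2-u_3}(1-e^{-u_1}),\ e^{-u_3}(1-e^{-u_2}),\ 2\sinh u_3\big).\end{aligned}$$

**Lemma 2.2.** *Suppose $q^1_0\le q^2_0\le q^3_0\le q^4_0$ and $q_0^i=q_0^2$ for $i>4$. For all sufficiently large $\xi$, the gaps $X=(Q^2-Q^1,Q^3-Q^2,Q^4-Q^3)$ of any equilibrium solve*
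$$dX_t=-\big(a_tF^a(U_t)+b_tF^b(U_t)\big)\,dt,\qquad U_t=\alpha\,\mathbb E_t[X_T],\qquad X_t\in\mathbb R^3_+,\tag{2.2}$$
*where $\alpha=2\gamma A$.*

*Proof.* Let $\Delta=Q^j-Q^i$ with $\Delta_0\ge0$, and put $M_t=\mathbb E_t[\Delta_T]$. By (2.1), $\dot\Delta\le0$ when $M\ge0$, and $\dot\Delta\ge0$ when $M\le0$. For any stopping time $\tau$,
$$\mathbb E_\tau[(\Delta_T)^2]=M_\tau\Delta_\tau+\mathbb E_\tau\int_\tau^TM_t\dot\Delta_t\,dt\le M_\tau\Delta_\tau.$$
Taking $\tau=0$ shows that $M_0\ge0$, and that $M\equiv0$ if $\Delta_0=0$. Taking the first zero of $M$ shows that $M$ is absorbed there. Hence $M\ge0$ and $0\le\Delta\le\Delta_0$.

The differences $Y^i-Y^j$ are therefore bounded independently of $\xi$. The same follows for the trading rates, and then for each $Y^i$. For large $\xi$ the truncation in (2.1) is thus inactive.

Agents $i>4$ quote like agent 2. Put $U_i=\gamma(Y^i-Y^{i+1})\ge0$ for $i=1,2,3$. The first four agents buy at the rates $be^{U_1}$, $be^{-U_1}$, $be^{-U_1-U_2}$ and $be^{-U_1-U_2-U_3}$. The ask side is symmetric. Taking differences gives (2.2). ∎

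If $(X,U)$ solves (2.2) for $(a,b,\alpha)$, then $(cX,U)$ solves it for $(ca,cb,\alpha/c)$, for any $c>0$. Time can be rescaled as well. Theorem 2.1 therefore follows from the next statement.

**Theorem 2.3.** *Let $T=1$. There are $\alpha>0$, $x\in\mathbb R^3_+$ and bounded strictly positive order flows such that (2.2) has no adapted solution with $X_0=x$.*

We record some facts about (2.2). Every solution has $X$ non-increasing and $0\le U\le\alpha X_0$. For $u\ge0$ we have $|F^b(u)|\le e^{u_1}$ and $|F^a(u)|\le e^{u_3}$. The system is invariant under taking mirror images and exchanging $a$ with $b$.

## 3. Four-player Game: Lotteries and Trading Periods

We call a pair of order flows on $[0,1]$ a *market*. Let $\mathcal U(x)$ be the set of values $U_0$ of its solutions starting from $x$.

**Definition 3.1.** A market has the *field* $G$ near a compact set $K$ if $G$ is smooth on a neighbourhood of $K$ and $\mathcal U(x)\subseteq\{G(x)\}$ there.

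This is the decoupling field at time $0$, except that we never need to assert that solutions exist.

By Brownian scaling, a market can be run on any interval $[s,1]$, driven by the increments of $W$ after $s$. More generally, a deterministic piecewise linear time change leaves $\mathcal U$ unchanged.

Suppose that a market $\mathfrak m$ is run after time $s$ on an event in $\mathcal F_s$, and take any solution. Freeze the Brownian path up to $s$. By Fubini's theorem, for almost every frozen path in that event, the rest of the solution is a solution of $\mathfrak m$ from $X_s$. In particular, $U_s\in\mathcal U_{\mathfrak m}(X_s)$. We use this *restart property* throughout.

A *lottery* among markets $\mathfrak m_1,\dots,\mathfrak m_J$ with probabilities $p_j$ is the following market. On $[0,\frac12]$ both flows are constant, each with a small total volume $\mu>0$. The value of $W^1_{1/2}$ selects an event $E_j$ of probability $p_j$, and then $\mathfrak m_j$ is run. We call $\mu$ an *idle volume*. Idle volumes serve only to keep the flows positive, and they are always chosen last.

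**Lemma 3.2.** *Suppose each $\mathfrak m_j$ has a field $G^j$ near $K$. For small $\mu$ the lottery has a field near $K$. As $\mu\to0$, this field tends to $\sum_jp_jG^j$ in $C^n(K)$ for every $n$.*

*Proof.* For any solution from $x$, the variable $Z=X_{1/2}$ is within $C\mu$ of $x$ and satisfies
$$Z=x-2\mu\int_0^{1/2}(F^a+F^b)\Big(\mathbb E_t\sum_j\mathbf 1_{E_j}G^j(Z)\Big)\,dt.$$
For small $\mu$, the right side is a contraction on a fixed ball about $x$ in $L^\infty$. It is smooth in $(Z,x,\mu)$, so its fixed point is smooth in $(x,\mu)$, including at $\mu=0$. Finally, $U_0=\mathbb E\sum_j\mathbf 1_{E_j}G^j(Z)$. ∎

The second operation places a *trading period*, with constant flows of total volumes $(a,b)$, before a given market. We parametrize the period by $t\in[0,1]$. If the market that follows has field $G$, a deterministic passage from $x$ to $z$ must satisfy
$$z+aF^a(G(z))+bF^b(G(z))=x.\tag{3.1}$$
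We regard $\pi=(x,a,b)$ as the parameter of this equation. The next lemma excludes random solutions.

**Lemma 3.3.** *Suppose (3.1) has a smooth solution $z(\pi)$, lying in the domain of $G$, near a compact set $\Pi$. Suppose a solution of (2.2) satisfies $\pi_t:=(X_t,(1-t)a,(1-t)b)\in\Pi$ for all $t\in[t_0,1]$. Then $U_t=G(z(\pi_t))$ on $[t_0,1]$.*

*Proof.* Put $\Gamma=G\circ z$ and $F=aF^a+bF^b$. Differentiating (3.1) in $x$ shows that $\nabla_xz$ is the inverse of the $z$-derivative of the left side. Differentiating in $a$ and $b$ then gives $\partial_a\Gamma=-\nabla_x\Gamma\,F^a(\Gamma)$ and $\partial_b\Gamma=-\nabla_x\Gamma\,F^b(\Gamma)$. Since $\Gamma(\pi_1)=G(X_1)=U_1$, we obtain
$$U_t-\Gamma(\pi_t)=\mathbb E_t\int_t^1\nabla_x\Gamma(\pi_s)\big[F(\Gamma(\pi_s))-F(U_s)\big]\,ds.$$
Gronwall's inequality finishes the proof. ∎

## 4. Four-player Game: Attainable Fields and Sensors

When $u_2$ is large, $F^b(u)$ and $F^a(u)$ are close to $f^b(u_1)$ and $f^a(u_3)$, where
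$$f^b(s)=(2\sinh s,\ e^{-s},\ 0),\qquad f^a(s)=(0,\ e^{-s},\ 2\sinh s).$$
Ask trading then ignores $u_1$, and bid trading ignores $u_3$. We work in this regime near $x^\circ=(1,1,1)$. In Sections 4 and 5, a ball is a closed ball $B_\varrho$ centred at $x^\circ$. Put $\mathcal Q=[0,2]^3$.

**Definition 4.1.** Let $g_1,g_3$ be smooth on a ball $K$, and let $M_1,M_3$ be continuous and non-decreasing on $\mathcal Q$. The pair $(g_1,g_3)$ is *attainable on $K$ with ceilings $(M_1,M_3)$* if the following holds. For every $n$ and $\eta>0$ there is $C$ such that, for all sufficiently large $\alpha$, some market has a field $G$ near $K$ with $\|G_2\|_{C^n(K)}\le C$ and, for $i=1,3$,
$$\|G_i-g_i\|_{C^n(K)}\le\eta,\qquad u_i\le M_i(x)+\eta\quad\text{for all }x\in\mathcal Q,\ u\in\mathcal U(x).$$

The ceilings bound the trading speed of every solution, and so keep it in the region where the field is known. Attainable pairs, together with their ceilings, are closed under convex combinations, by Lemma 3.2 and the martingale property of $U$. They are also closed under smooth limits with uniformly convergent ceilings.

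**Definition 4.2.** A *profile* is a smooth, bounded, non-decreasing function $\varphi:\mathbb R\to\mathbb R_+$. A smooth function $\psi$ is a *sensor* on a ball $K$ if, for every profile $\varphi$, the pair $(\varphi\circ\psi,0)$ is attainable on $K$ with ceilings $(\sup\varphi,0)$.

Lotteries among constant order flows provide the starting material.

**Lemma 4.3.** *There is a ball $K_0$ with the following properties.*

1. *For $\beta\ge0$, the pair $(0,\beta x_3)$ is attainable on $K_0$ with ceilings $(0,\beta x_3)$.*
2. *In Definition 4.1 with $K\subseteq K_0$, one may require in addition that $\|e^{-G_2}\|_{C^n(K)}\le\eta$.*
3. *The function $\psi_0(x)=\sqrt{(x_1+x_2)(x_1+x_2+x_3)}$ is a sensor on $K_0$.*

*Proof.* See the appendix. ∎

All balls below lie in $K_0$. Ask trading turns old sensors into new ones.

**Lemma 4.4.** *Let $\psi$ be a sensor on $B_{3\varrho}$. Let $(0,2g)$ be attainable there with ceilings $(0,2M)$, where $0\le g\le M$. Suppose that $h>0$ satisfies*
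$$he^{M}<\varrho,\qquad h\,|\nabla(f^a\circ g)|\le\tfrac12\qquad\text{on }B_{3\varrho}.$$
*Let $z=\Phi(x)$ solve $z+hf^a(g(z))=x$. Then $\psi\circ\Phi$ is a sensor on $B_\varrho$.*

*Proof.* Fix a profile $\varphi$ and an integer $j\ge1$. By convexity, $(j\varphi\circ\psi,g)$ is attainable with ceilings $(j\sup\varphi,M)$. Take an approximating market as in Lemma 4.3(2), so that $F^a\circ G$ is as close to $f^a\circ g$ in $C^n$ as we wish. Place before it a trading period with ask volume $h$ and an idle bid volume.

For $x\in B_{2\varrho}$, and for these or any smaller volumes, (3.1) is solved in $B_{3\varrho}$ by contraction. By the ceiling, every solution starting near $B_\varrho$ stays in $B_{2\varrho}$ during the period. Lemma 3.3 applies and shows that $(j\varphi\circ\psi\circ\Phi,\ g\circ\Phi)$ is attainable on $B_\varrho$. The ceilings are unchanged, because $X$ is non-increasing.

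Give this pair weight $1/j$ in a convex combination with $(0,0)$, and let $j\to\infty$. ∎

Let $\mathcal R$ be the closure of the set of gradients $\nabla\psi(x^\circ)$ of sensors. It is invariant under multiplication by positive numbers.

**Proposition 4.5.** *Both $(2,5,0)$ and $-(2,5,0)$ belong to $\mathcal R$.*

*Proof.* We derive two rules from Lemma 4.4.

*Rule 1. If $r\in\mathcal R$, then $(r_1,r_2,0)\in\mathcal R$.*

Take $g=M=\beta x_3$, $\varrho=1/\beta$ and $h=e^{-\beta}/(100\beta)$. The hypotheses hold for large $\beta$, since $2e^3/100<\frac12$. At $z=\Phi(x^\circ)$, the number $h\beta e^{\beta z_3}$ lies in $[e^{-1}/100,\ 1/100]$. Along a sequence $\beta\to\infty$ we therefore have $\nabla\Phi(x^\circ)\to\operatorname{diag}(1,1,\theta)$, with $0<\theta<1$ independent of $\psi$. So $\mathcal R$ is invariant under this matrix, and iteration gives the rule.

*Rule 2. Let $r\in\mathcal R$, let $s$ be the mirror image of an element of $\mathcal R$, and let $c=(0,-1,k)$ with $k>2$. Then*
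$$r-\frac{r\cdot c}{s\cdot c}\,s\in\mathcal R\quad\text{if }s\cdot c>0,\qquad\qquad-(r\cdot c)\,s\in\mathcal R\quad\text{if }s\cdot c\le0.$$

Choose $u>0$ with $1+e^{2u}=k$, so that $(f^a)'(u)=e^{-u}c$. Suppose first that $s=\nabla\chi(x^\circ)$ for a mirrored sensor $\chi$. Take $g=\varphi\circ\chi$, where the profile satisfies $\varphi\le u+1$ and $\varphi'\le\theta e^u/h$. Require also that $\varphi=u$ and $\varphi'=\theta e^u/h$ at the point $\chi(x^\circ-hf^a(u))$.

Lemma 4.4 applies for small $\varrho$ and then small $h$, provided $\theta>0$ is below a threshold depending only on $k$ and a bound for $|s|$. As $h\to0$, we have $\nabla\Phi(x^\circ)\to(I+\theta cs^\top)^{-1}$. Hence $\mathcal R$, viewed as a set of row vectors, is invariant under right multiplication by this matrix. By closedness this holds for every $s$ allowed in the rule.

The $j$-th power of the matrix is $I-\theta_jcs^\top$. Here $\theta_j\to1/(s\cdot c)$ if $s\cdot c>0$, and $\theta_j\to\infty$ otherwise. This proves the rule.

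We now apply the rules. Lemma 4.3(3) gives $(5,5,2)\in\mathcal R$, and so $(1,1,0)\in\mathcal R$.

- Rule 2 with $s=(2,5,5)$ and $k=3$, followed by Rule 1, sends $(\rho,1,0)$ to a positive multiple of $(\frac23(\rho+\frac15),1,0)$. The iterates converge to $\rho=\frac25$. Thus $(2,5,0)\in\mathcal R$.
- Rule 2 with $r=(2,5,0)$, $s=(0,5,2)$ and $k=\frac52$ has $s\cdot c=0$ and $r\cdot c=-5$. Thus $(0,5,2)\in\mathcal R$.
- Rule 2 with $r=(5,5,2)$, $s=(2,5,0)$ and $k=3$ has $s\cdot c=-5$ and $r\cdot c=1$. Thus $-(2,5,0)\in\mathcal R$. ∎

## 5. Four-player Game: Amplifiers and Switches

A steep profile gives high sensitivity, but only at the cost of a large $\alpha$. We now obtain unlimited sensitivity with $\alpha$ fixed and the flows bounded.

Let $e^{2\bar u}=\frac32$, and put
$$c^b=(f^b)'(\bar u)=e^{-\bar u}\big(\tfrac52,-1,0\big),\qquad r^b=-e^{\bar u}\big(\tfrac25,1,0\big).$$
Let $c^a,r^a$ be the mirror images. Then $\pm r^b\in\mathcal R$ and
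$$r^b\cdot c^b=r^a\cdot c^a=0,\qquad r^b\cdot c^a=r^a\cdot c^b=1.\tag{5.1}$$
Values of $U$ are measured in the norm $\|u\|=|u_1|+\varsigma|u_2|+|u_3|$, with a small weight $\varsigma\in(0,1]$. States are measured in the Euclidean norm.

**Definition 5.1.** Write states and values as $x=x^*+\varepsilon^3D$ and $u=u^*+\beta\varepsilon V$. A market *implements* $g\in C^1(\mathbb R)$ at $(x^*,u^*)$, with scale $\varepsilon$, gain $\beta$ and tolerance $\eta$, if:

(a) $\|V-g(r^b\cdot D)e_1\|\le\eta(1+|D|)$ for all $x\in\mathcal Q$ and $u\in\mathcal U(x)$;

(b) it has a field $V(D)$ near $\{|D|\le1/\eta\}$, which on this set obeys the same bound and has derivative within $\eta$ of that of $g(r^b\cdot D)e_1$.

For $\ell>0$, let $\sigma_\ell$ be the inverse function of $S\mapsto\ell S+S^3$. This is the familiar profile of a scalar wave just before it breaks.

**Proposition 5.2 (Amplifiers).** *Fix a sign $\pm$, a tolerance $\eta>0$ and finitely many pairs $(\ell,\zeta)\in(0,\infty)\times\mathbb R$. There is $\varsigma>0$ such that, for all sufficiently large $\alpha$, there are a neighbourhood $O$ of $x^\circ$, a bounded map $u^*:O\to\mathbb R^3$ and $\varepsilon_*>0$ with the following property.*

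*For each pair, each $x^*\in O$ and each $\varepsilon\in(0,\varepsilon_*]$, some market implements $y\mapsto\sigma_\ell(\pm y-\zeta)$ at $(x^*,u^*(x^*))$, with scale $\varepsilon$ and gain $1$. The flows of these markets are bounded uniformly in $x^*$ and $\varepsilon$.*

*Proof.* *Step 1: the market.* Let $r=\pm r^b$. The function $r\cdot(f^b)'$ changes sign at $\bar u$. Hence it is negative on some interval $I=[w_0-\rho,w_0+\rho]\subset(0,\infty)$.

Choose a sensor $\psi$ and a ball $K$ such that $\nabla\psi$ is close to $r$ on $K$, and $\psi$ oscillates by less than $\rho^3/2$ there. For small $h>0$, the function
$$\Theta(w)=\psi\big(x^\circ-he_2-hf^b(w)\big)+(w-w_0)^3$$
has positive derivative on $I$, and $\psi(K)$ lies in the interior of $\Theta(I)$. Extend $\Theta^{-1}$ to a profile $\varphi\le w_0+\rho+1$.

Take a market approximating $(\varphi\circ\psi,0)$ in $C^6$, as in Lemma 4.3(2). Its field $G$ maps $K$ to values with $G_1$ in the interior of $I$. Place before it a trading period with volumes $(a,b)$, to be tuned below.

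The choices are made in this order: $\psi$ and $K$, then $h$, then the accuracy of $G$, then $\varsigma$. None of these depends on $\alpha$.

*Step 2: a scalar equation.* Let $K'$ be the ball of half the radius of $K$. For $w\in I$ and $\pi=(x,a,b)\in K'\times[0,2h]^2$, define $Z(w,\pi)\in K$ by
$$Z+(aF^a+bF^b)\big(w,G_2(Z),G_3(Z)\big)=x.$$
Since $e^{-G_2}$ and $G_3$ are small in $C^6$, this is solved by contraction, and $Z$ is $C^5$-close to $x-ae_2-bf^b(w)$. The point $Z$ solves (3.1) whenever $w$ is a zero of
$$H(w,\pi)=\Theta(w)-\Theta\big(G_1(Z(w,\pi))\big).$$
The function $H$ has opposite signs at the ends of $I$. It is as close as we wish in $C^5$ to
$$H^0(w,\pi)=\Theta(w)-\psi\big(x-ae_2-bf^b(w)\big).$$

In particular, $\partial_w^3H=6+O(h)$, and $H$ has a unique inflection point $\hat w(\pi)=w_0+O(h)$. Taylor's formula gives
$$H(\hat w(\pi)+s,\pi)=-y(\pi)+\kappa(\pi)s+B(s,\pi)s^3,\qquad B=1+O(h),\tag{5.2}$$
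where $\kappa=\min_I\partial_wH=O(h)$. Put $p=\nabla\psi(x)$. Differentiating $H^0$ gives
$$\begin{aligned}&\nabla_xy=p+O(h),&&\partial_ay=-p_2+O(h),&&\partial_by=O(1),\\&\nabla_x\kappa=O(h),&&\partial_a\kappa=O(h),&&\partial_b\kappa=p\cdot(f^b)'(w_0)+O(h)<0.\end{aligned}\tag{5.3}$$
Since $r_2\ne0$, the map $(a,b)\mapsto(y,\kappa)$ has invertible derivative.

For $H^0$, both $y$ and $\kappa$ vanish at $(x^\circ,h,h)$. If $G$ is accurate enough, the inverse function theorem gives a neighbourhood $O$ of $x^\circ$ with the following property. At each $x^*\in O$, any small values of $(y,\kappa)$ can be prescribed by a smooth choice of $(a,b)\in(h/2,3h/2)^2$.

Let $\pi^*$ be the parameter with $y=\kappa=0$, and set $u^*(x^*)=G(Z(\hat w(\pi^*),\pi^*))$. The amplifier uses the volumes determined by
$$\kappa(x^*,a,b)=\ell\varepsilon^2,\qquad y(x^*,a,b)=-\zeta\varepsilon^3.$$
Only these volumes depend on $(x^*,\varepsilon)$, so the flows are uniformly bounded.

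*Step 3: all solutions.* Consider a solution starting near $x^\circ$. The ceilings give $|\dot X|=O(h)$ during the trading period, so $X$ stays in $K'$. By (5.3),
$$\frac d{dt}\kappa(\pi_t)=-b\,\partial_b\kappa+O(h^2)\ge c_0>0.\tag{5.4}$$
Where $\kappa>0$, the function $H(\cdot,\pi)$ has a unique zero, which is simple. Thus Lemma 3.3 applies from any time at which $\kappa(\pi_t)$ has a positive deterministic lower bound.

From now on, constants may depend on everything except $x$, $x^*$ and $\varepsilon$. Let the solution start from $x$, and put $d=|x-x^*|$. If $d$ is small, (5.4) gives a time $t_0=Cd\le1$ at which
$$\kappa(\pi_{t_0})\ge\ell\varepsilon^2,\qquad|y(\pi_{t_0})|\le C'(d+\varepsilon^3),\qquad|\pi_{t_0}-\pi^*|\le C'(d+\varepsilon^2).$$
When $\kappa>0$, the zero of (5.2) satisfies $|s|\le|2y|^{1/3}$. Since $U_0=\mathbb E[U_{t_0}]$, we get $|U_0-u^*|\le C(d+\varepsilon^3)^{1/3}$. For larger $d$ the same bound follows from the boundedness of $U$. Hence
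$$\|V\|\le C(1+|D|)^{1/3}\qquad\text{for all }x\in\mathcal Q,\ u\in\mathcal U(x).$$
This proves (a) outside a bounded set of $D$ that does not depend on $\varepsilon$.

*Step 4: bounded $D$.* Here $\kappa(\pi_0)=\ell\varepsilon^2+O(\varepsilon^3)>0$, so the market has a field. Put $s=\varepsilon S$ in (5.2) and divide by $\varepsilon^3$. As $\varepsilon\to0$, the rescaled field converges to $S(D)v$, locally in $C^1$ and uniformly in $x^*$, where
$$\ell S+B(0,\pi^*)S^3=\nabla_xy(\pi^*)\cdot D-\zeta,\qquad v=\partial_w(G\circ Z)(\hat w(\pi^*),\pi^*).$$
We have $v_1=1$, because $H=\partial_wH=0$ at this point. The coordinate $v_2$ is bounded independently of $\alpha$.

Our order of choices makes $\nabla_xy-r$, $B-1$, $v_3$ and $\varsigma v_2$ as small as we wish. The root of $\ell S+BS^3=y$ satisfies $|\partial_yS|\le1/\ell$ and $|\partial_BS|\le|y|/(3B\ell)$. So $S(D)v$ is within $\frac\eta2(1+|D|)$ of $\sigma_\ell(r\cdot D-\zeta)e_1$ for all $D$. By continuity, their derivatives can also be made to differ by at most $\eta/2$ on $\{|D|\le1/\eta\}$. This gives (a) and (b) for small $\varepsilon$. ∎

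Lotteries among amplifiers produce other responses.

**Proposition 5.3 (Switches).** *Fix $\eta>0$ and finitely many $g_j\in C^1(\mathbb R)$ with compactly supported derivatives. There is a gain $\beta>0$ for which the conclusion of Proposition 5.2 holds with the functions $g_j$ in place of $\sigma_\ell(\pm\,\cdot-\zeta)$. The map $u^*$ is the same for all $j$.*

*Proof.* Consider the space of $C^1$ functions whose derivative vanishes at infinity, with norm $|g(0)|+\sup|g'|$. We claim that the functions $\sigma_\ell(\cdot-\zeta)$ span a dense subspace. The argument is the usual duality argument, as in [5].

Suppose that $g\mapsto c\,g(0)+\int g'\,d\nu$, with $\nu$ a finite signed measure, annihilates them all. Since $\sigma_\ell$ is unbounded and $\sigma_\ell'$ is bounded, $c=0$. Differentiating in $\zeta$ gives $\nu*\sigma''_\ell=0$. The $\sigma_\ell''$ are multiples of the dilates of one non-zero, odd, integrable function. Their Fourier transforms thus have no common zero except $0$. Hence $\nu=0$, which proves the claim.

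As $\sigma_\ell$ is odd, each $g_j$ can be approximated by a finite sum $\sum_im_i\sigma_{\ell_i}(\pm y-\zeta_i)$ with weights $m_i>0$. The function $\sigma_\ell(\pm y)$ has norm $1/\ell$. By adding such terms with large $\ell$, we arrange that, for every $j$, the weights of each sign have the same sum $m$.

Take a lottery among the corresponding amplifiers, with probabilities $m_i/(2m)$ and sufficiently small tolerance. Let $\beta=1/(2m)$, and let $u^*$ be the average of the maps obtained for the two signs. Property (a) follows from $U_0=\mathbb E[U_{1/2}]$, since the state moves arbitrarily little during the lottery. Property (b) follows from Lemma 3.2. ∎

By symmetry there are also mirrored switches, with $(r^a,e_3)$ in place of $(r^b,e_1)$.

## 6. Four-player Game: Non-existence of Equilibria

We build a market from *levels* $k=1,2,\dots$, with level $k+1$ taking place before level $k$. Even levels trade on the bid side and odd levels on the ask side. Accordingly, for $k\geq 0$, put
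$$(F^k,c^k,r^k,\iota^k)=\begin{cases}(F^b,c^b,r^b,e_1),&k\text{ even},\\(F^a,c^a,r^a,e_3),&k\text{ odd}.\end{cases}$$
By (5.1), $r^k\cdot c^k=0$ and $r^k\cdot c^{k+1}=1$. Also $|c^k|<2.3$ and $|r^k|<1.4$.

The parameters are chosen in the following order.

1. Take a large integer $\lambda$. Let $\mathcal Z=\{j/(4\lambda^3):0\le j<\lambda^3\}$. Let $\Sigma:\mathbb R\to[-1,1]$ be smooth, with $\Sigma(y)=\operatorname{sgn}y$ for $|y|\ge1/(8\lambda^3)$. Call $\zeta\in\mathcal Z$ *ambiguous* for $y$ if $|y-\zeta|<1/(8\lambda^3)$. For each $y$, at most one $\zeta$ is ambiguous.

2. Take a small $\eta>0$. Apply Proposition 5.3 to the functions $-\theta\Sigma(\cdot-\zeta)$, with $\theta=\pm1$ and $\zeta\in\mathcal Z$. This gives $\beta$ and $\varsigma$.

3. The constant pair $(\bar u,\bar u)$ is attainable, by constant profiles and convexity. Using Lemma 4.3(2), fix $\alpha$ large enough for the switches and for a market $\mathfrak m_0$ with the following property. It has a field $G$ near $x^\circ$, and on some open ball $\mathcal N$ about $u^0:=G(x^\circ)$,
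$$\big|\nabla F^k(u)\,w-c^k(\iota^k\cdot w)\big|\le\eta\|w\|\qquad\text{for all }u\in\mathcal N,\ w\in\mathbb R^3,\ k\ge0.\tag{6.1}$$

4. Take a small $\varepsilon_0>0$. Put $\varepsilon_k=\varepsilon_0\lambda^{-k}$ and $p_k=\varepsilon_k/\beta$.

Below, $C$ denotes an absolute constant. The constants in $O(\eta)$ depend only on $\lambda$ and $\Sigma$.

Set $x^0=x^\circ$. Given $\mathfrak m_{k-1}$, $x^{k-1}$ and $u^{k-1}$, the market $\mathfrak m_k$ begins with level $k$, which has three stages.

- A lottery draws $(\theta_k,\zeta_k)$ uniformly from $\{\pm1\}\times\mathcal Z$.
- A trading period has volume $\lambda^3\varepsilon_k$ on the side of level $k$, and an idle volume on the other side.
- A second lottery *exits* with probability $p_k$, and otherwise continues with $\mathfrak m_{k-1}$. On exit it runs the switch implementing $-\theta_k\Sigma(\cdot-\zeta_k)$ at $(x^{k-1},u^*(x^{k-1}))$ with scale $\varepsilon_k$. For odd $k$ we use the mirrored switch and its map $u^*$.

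The idle volumes are so small that together they move the state by at most $\eta\varepsilon_k^3$, and that they contribute only $O(\eta)$ to the rescaled fields below. Define the reference points
$$\hat u^k=(1-p_k)u^{k-1}+p_ku^*(x^{k-1}),\qquad x^k=x^{k-1}+\lambda^3\varepsilon_kF^k(\hat u^k).$$
Let $L$ be a constant, independent of $k$ and $\varepsilon_0$, such that any solution in $\mathcal Q$ moves by at most $L\varepsilon_k$ during level $k$. We take $L\ge\lambda^3\sup_{\mathcal N}|F^k|$.

The next lemma says that level $k$ transmits a sign, while the coin $\theta_k$ hides its high sensitivity from the earlier levels.

**Lemma 6.1.** *The parameters and the points $u^k$ can be chosen so that $|x^k-x^{k-1}|\le L\varepsilon_k$ for $k\geq 1$, and the following hold for $\mathfrak m_k$ in the coordinates $x=x^k+\varepsilon_k^3D$, $u=u^k+\varepsilon_k^2V$.*

1. *If $|x-x^k|\le2L\varepsilon_k$ and $u\in\mathcal U(x)$, then $\|V\|\le\lambda^{-6}(1+|D|)$.*
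2. *Near the two balls $|D\mp c^{k+1}|\le\frac1{10}$ there is a field $V^k$. On these balls, $V^k$ and its derivative have norm at most $\lambda^{-6}$.*
3. *Let $k\ge1$ and $|x-x^k|\le2L\varepsilon_k$. For any solution from $x$, write the state at the end of level $k$ as $x^{k-1}+\varepsilon_{k-1}^3D'$. Then, almost surely,*
$$\big|D'-\theta_k\Sigma(r^k\cdot D-\zeta_k)\,c^k\big|\le2\lambda^{-3}(1+|D|).\tag{6.2}$$

*Proof.* For $k=0$, the field is $\varepsilon_0^{-2}\big(G(x^\circ+\varepsilon_0^3D)-u^0\big)$. So (1) and (2) hold for small $\varepsilon_0$.

Assume the lemma up to $k-1$. We drop the label $k$ from $c,r,\iota,\theta,\zeta$, and define
$$u^k=\hat u^k+\varepsilon_k^2(1-p_k)\lambda^2\,\frac{V^{k-1}(c)+V^{k-1}(-c)}2.$$

*Localization.* The increments of $x^k$ and $u^k$ are at most a constant times $\varepsilon_k$, with a constant independent of $k$ and $\varepsilon_0$. For small $\varepsilon_0$, all the $x^k$ therefore lie where the switches are available, and all the $u^k,\hat u^k$ lie well inside $\mathcal N$.

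Take a solution as in (3). Before the exit lottery, the conditional probability of any exit is at most $\sum_jp_j$. Without an exit, the state reaches $\mathfrak m_0$ within $CL\varepsilon_0$ of $x^\circ$. As $U$ is a bounded martingale, for small $\varepsilon_0$ it also stays in $\mathcal N$ until the exit lottery.

*Proof of (3).* At the end of the level, the state is within $4L\varepsilon_k\le2L\varepsilon_{k-1}$ of $x^{k-1}$. The value of $U$ is then $u^*+\beta\varepsilon_kV^{\rm ex}$ on exit, and $u^{k-1}+\varepsilon_{k-1}^2V'$ otherwise, where
$$\|V^{\rm ex}+\theta\Sigma(\lambda^3r\cdot D'-\zeta)\iota\|\le\eta(1+\lambda^3|D'|),\qquad\|V'\|\le\lambda^{-6}(1+|D'|).$$
Before the exit lottery we thus have $U_t=\hat u^k+\varepsilon_k^2\hat V_t$, with
$$\hat V_t=\mathbb E_t[V^{\rm ex}\mid\text{exit}]+(1-p_k)\lambda^2\,\mathbb E_t[V'\mid\text{no exit}].\tag{6.3}$$
Integrate the forward equation over the trading period and use (6.1). This gives
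$$D'=\lambda^{-3}D-c\int_0^1\iota\cdot\hat V_t\,dt+O(\eta)\big(1+\sup_t\|\hat V_t\|\big).\tag{6.4}$$

Let $R<\infty$ be the essential supremum of $|D'|$. By (6.3), $\|\hat V_t\|\le1+(\lambda^{-4}+O(\eta))(1+R)$. Then (6.4) yields $1+R\le C(1+|D|)$. Since $r\cdot c=0$, it also yields
$$\lambda^3r\cdot D'=r\cdot D+O(\eta)(1+|D|).\tag{6.5}$$
Consequently,
$$V^{\rm ex}=-\theta\Sigma(r\cdot D-\zeta)\iota+O(\eta)(1+|D|).\tag{6.6}$$
Substitute this into (6.3) and (6.4). The left side of (6.2) is at most $\lambda^{-3}|D|+(C\lambda^{-4}+O(\eta))(1+|D|)$, which proves (3).

*Proof of (1).* For either sign, the induction hypothesis gives
$$\|V'-V^{k-1}(\pm c)\|\le C\lambda^{-6}|D'\mp c|.$$
Indeed, use (2) if $|D'\mp c|\le\frac1{10}$, and otherwise use (1) together with the bound on $V^{k-1}(\pm c)$.

Put $\vartheta=\theta\operatorname{sgn}(r\cdot D-\zeta)$, with $\operatorname{sgn}0=1$. This is a fair sign, independent of the exit. The draw $\zeta$ is ambiguous for $r\cdot D$ with probability at most $\lambda^{-3}$. So (6.2) gives
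$$\mathbb E\big[|D'-\vartheta c|\ \big|\ \text{no exit}\big]\le C\lambda^{-3}(1+|D|).$$
The main term of (6.6) has mean zero. Evaluating (6.3) at the start of the level and using the definition of $u^k$, we find
$$\|V\|\le(C\lambda^{-7}+O(\eta))(1+|D|).$$
This proves (1).

*Proof of (2).* Let $D$ be near the ball about $\pm c^{k+1}$, so that $\pm r\cdot D\ge0.8$. Fix $(\theta,\zeta)$, and consider the compact convex set
$$\mathcal C=\big\{D':\ |D'\mp\theta c|\le\tfrac1{20},\ \ \pm\lambda^3r\cdot D'\ge\tfrac12\big\}.$$
Both branches of the exit lottery have fields near $\mathcal C$, and $\Sigma(\lambda^3r\cdot D'-\zeta)=\pm1$ there. By Lemma 3.2, this lottery has a field $\hat u^k+\varepsilon_k^2\hat V$, with
$$\hat V=\mp\theta\iota+(1-p_k)\lambda^2V^{k-1}+O(\eta)\qquad\text{in }C^1(\mathcal C).$$

By (6.2) and (6.5), the rescaled state $D''$ at the end of the trading period lies in $\mathcal C$. It solves
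$$D''=\lambda^{-3}D-\int_0^1\mathcal J\big(\mathbb E_t[\hat V(D'')]\big)\,dt,$$
where $\mathcal J(V)$ equals $\varepsilon_k^{-2}\big(F^k(\hat u^k+\varepsilon_k^2V)-F^k(\hat u^k)\big)$ plus the idle term.

By (6.1), the right side is $C\lambda^{-4}$-Lipschitz in $L^\infty$ on $\mathcal C$-valued random variables. It maps deterministic points of $\mathcal C$ into the interior of $\mathcal C$, again because $r\cdot c=0$. Hence $D''$ is a deterministic smooth function of $D$, with
$$|D''\mp\theta c|\le C\lambda^{-3},\qquad|\nabla D''|\le2\lambda^{-3}.$$
Average $\hat V(D'')$ over $(\theta,\zeta)$ by Lemma 3.2. The terms $\mp\theta\iota$ cancel. By the definition of $u^k$, the resulting field $V^k$ and its derivative are bounded by $C\lambda^{-7}+O(\eta)$. This proves (2). ∎

*Proof of Theorem 2.3.* Place level $k$ on $[2^{-k-1},2^{-k}]$, with stages of equal length, and place $\mathfrak m_0$ on $[\frac12,1]$. The draws of level $k$ are functions of the Brownian increments on its interval. They are defined whether or not the level is reached.

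Since $\sum_kp_k<\infty$, almost surely only finitely many levels draw an exit. Let the flows follow the levels until the earliest exit. If that occurs at level $k$, its switch is run on $[2^{-k},1]$. If there is no exit, $\mathfrak m_0$ is run. At time $0$, and on the exceptional null set, put $a=b=1$.

These flows are progressively measurable and strictly positive. They are also bounded. Indeed, the trading rate at level $k$ is $3\cdot2^{k+1}\lambda^3\varepsilon_k$, the idle rates may be taken below $1$, and the switches have uniformly bounded flows.

Let $x=\lim_kx^k$, and suppose that (2.2) has a solution from $x$. Let $E_k$ be the event that no level $j>k$ exits, and put
$$D^k=\varepsilon_k^{-3}\big(X_{2^{-k-1}}-x^k\big).$$
On $E_k$ the remaining market is $\mathfrak m_k$, and
$$|X_{2^{-k-1}}-x^k|\le2L\sum_{j>k}\varepsilon_j\le2L\varepsilon_k.$$
By the restart property, (6.2) holds on $E_k$ with $(D,D')=(D^k,D^{k-1})$.

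First we bound $D^k$. On $E_k$ we have
$$|D^k|\le2L\varepsilon_0^{-2}\lambda^{2k},\qquad|D^{k-1}|\le2\lambda^{-3}|D^k|+3.$$
The events $E_k$ increase with $k$. Iterate the second inequality from level $k+j$, and let $j\to\infty$. Since $(2\lambda^{-3})^j\lambda^{2j}\to0$, we get $|D^k|\le4$ on $E_k$. The right side of (6.2) is therefore at most $\frac1{10}$.

Next, call $D^k$ *good* if it is within $\frac1{10}$ of $c^{k+1}$ or of $-c^{k+1}$. On $E_k$, the point $D^{k-1}$ is good unless $\zeta_k$ is ambiguous for $r^k\cdot D^k$. This has conditional probability at most $\lambda^{-3}$, and it cannot happen if $D^k$ is good. Hence
$$\mathbb P(E_{k-1},\ D^{k-1}\text{ not good})\le\lambda^{-3}\,\mathbb P(E_k,\ D^k\text{ not good}).$$
Iterating shows that all these probabilities vanish.

Finally, put $s_k=\mathbf 1_{E_k}\operatorname{sgn}(r^k\cdot D^k)$. Since $r^{k-1}\cdot c^k=1$, we have obtained the Tsirelson equation
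$$s_{k-1}=\tilde\theta_k\,s_k,\qquad\tilde\theta_k=\theta_k\mathbf 1_{\{\text{no exit at level }k\}},\qquad k\ge1.$$
Let $\mathcal G_k$ be generated by the increments of $W$ after $2^{-k-1}$. The solution is adapted, so $s_k$ is independent of $\mathcal G_k$. The variables $\tilde\theta_1,\dots,\tilde\theta_k$ are centred and $\mathcal G_k$-measurable. Thus $\mathbb E[s_k]=0$ for every $k$, and
$$\mathbb E[s_0\mid\mathcal G_k]=\tilde\theta_1\cdots\tilde\theta_k\,\mathbb E[s_k]=0.$$
The $\sigma$-algebras $\mathcal G_k$ increase to $\mathcal F_1$ up to null sets, so $s_0=0$ almost surely. But $|s_0|=1$ on $E_0$, which has probability $\prod_k(1-p_k)>0$. This contradiction proves Theorem 2.3, and with it Theorem 2.1. ∎

**Remark 6.2.** The failure is not caused by exploding inventories or quotes, since the proof of Lemma 2.2 bounds both in any equilibrium. The obstruction is informational. Mutual best responses would require the agents to share a sign that no history of the market determines.

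## 7. Appendix: Constant Order Flows

This section proves Lemma 4.3. For volumes $a,b\ge0$, put
$$\Psi(u)=u/\alpha+aF^a(u)+bF^b(u).$$
On $\mathbb R^3_+$, the Jacobian of $\Psi$ has non-positive off-diagonal entries and column sums at least $1/\alpha$. This is the $M$-matrix structure of [7], written in terms of gaps. Averages of such matrices are invertible, so $\Psi$ is an injective local diffeomorphism.

The map $\Psi$ is proper, and $\Psi_i(u)=0$ exactly when $u_i=0$. It is therefore a bijection of $\mathbb R^3_+$. Lemma 3.3 applies with the terminal condition $G(z)=\alpha z$. It shows that the constant market has $\mathcal U(x)\subseteq\{\Psi^{-1}(x)\}$. Moreover, $u=\Psi^{-1}(x)$ satisfies
$$2b\sinh u_1\le x_1,\qquad2a\sinh u_3\le x_3,\qquad u\le\alpha x.\tag{7.1}$$

If $a=b\to\infty$, then $\Psi^{-1}\to0$ on $\mathcal Q$ with all derivatives. This follows from the implicit function theorem, since $\nabla(F^a+F^b)(0)=\operatorname{diag}(3,2,3)$. We call such a market *neutral*. A lottery with a neutral market multiplies a field and its ceilings by any chosen probability, up to an arbitrarily small error.

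Let $K_0$ have radius at most $\frac12$. It will be shrunk in the proof of (3).

*Proof of (1).* Take $a=e^{-3\alpha}$ and $b=\frac1{10}$, and substitute $u=(u_1,\alpha w_2,\alpha w_3)$. As $\alpha\to\infty$, the system $\Psi(u)=x$ converges to
$$x_1=2b\sinh u_1,\qquad x_2=w_2+be^{-u_1},\qquad x_3=w_3.$$
The convergence is smooth, locally on $\{w_2>0,\ 0<w_3<3\}$. For $x\in K_0$, the limit has a non-degenerate solution in that region. Thus $\Psi^{-1}/\alpha\to(0,w_2(x),x_3)$ in every $C^n(K_0)$.

Run this market with probability $\beta/\alpha$, and a neutral market otherwise. The ceilings follow from (7.1).

*Proof of (2).* Take $a=b=\frac1{10}$, and substitute $u=(u_1,\alpha w,u_3)$. The limiting system is
$$x_1=2b\sinh u_1,\qquad x_3=2a\sinh u_3,\qquad x_2=w+be^{-u_1}+ae^{-u_3}.$$
Hence $\Psi^{-1}/\alpha\to(0,w(x),0)$ in every $C^n(K_0)$, with $w\ge\frac3{10}$.

Given a market as in Definition 4.1, replace it by this one with probability $\beta/\alpha$. Up to errors that vanish as $\alpha\to\infty$, this adds $\beta w$ to $G_2$ and leaves $G_1$, $G_3$ and the ceilings unchanged. The bound on $G_2$ is independent of $\alpha$. So one large $\beta$ makes $e^{-G_2-\beta w}$ small in $C^n$ for all large $\alpha$.

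*Proof of (3).* Let $\rho=\rho(x_3,a)>0$ solve $\rho(\rho+x_3)=a^2$, so that $\rho(1,\sqrt6)=2$. Choose a compact interval $J$ about $\sqrt6$ and shrink $K_0$ so that $\rho>x_2$ on $K_0\times J$, and $\psi_0(K_0)$ lies in the interior of $J$. The quantity
$$y=x_1+x_2-\rho$$
has the sign of $\psi_0(x)-a$, and $\partial_ay<0$.

First take $\alpha=\infty$, $a\in J$ and $b$ small. With $w=e^{-u_1}$, the system $\Psi(u)=x$ reads
$$\begin{aligned}x_3&=2a\sinh u_3+bw\,e^{-u_2}(1-e^{-u_3}),\\x_2&=(ae^{-u_3}+bw)(1-e^{-u_2}),\\x_1&=ae^{-u_2-u_3}(1-w)+b/w-bw.\end{aligned}$$
At $bw=0$, the first two equations give $ae^{-u_3}=\rho$ and $ae^{-u_2-u_3}=\rho-x_2$. For small $b$ they determine $u_2,u_3>0$ as smooth functions of $(x,a,bw)$. The third equation becomes
$$be^{u_1}-e^{-u_1}E=y,\tag{7.2}$$
where $E=\rho-x_2+O(b)$, together with all derivatives in $(x,a,w)$.

As $u_1$ runs over $[0,\infty)$, the left side of (7.2) increases from $x_2-\rho<y$ to $\infty$. So there is a unique root. For $y\ne0$, equation (7.2) gives
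$$u_1/\log(1/b)\to\mathbf 1_{\{y>0\}}\qquad\text{as }b\to0,$$
and the ratio is bounded by (7.1).

Now use $(x,y)$ as independent variables in place of $(x,a)$. The $u_1$-derivative of the left side of (7.2) is at least a positive constant times $be^{u_1}+e^{-u_1}$. Each of its derivatives in $(u_1,x)$ is at most a constant times the same quantity. By implicit differentiation, all $x$-derivatives of $u_1$ of positive order are bounded uniformly in $b$. The functions $u_2,u_3$ and their $x$-derivatives are then bounded as well.

Given a profile $\varphi$, choose $\nu\in C_c^\infty(\operatorname{int}J)$ with
$$\nu\ge0,\qquad\int\nu\le\sup\varphi,\qquad\int_{-\infty}^s\nu=\varphi(s)\quad\text{for }s\in\psi_0(K_0).$$
Changing variables from $a$ to $y$ and using dominated convergence, we obtain
$$\frac1{\log(1/b)}\int\nu(a)\,u(x,a,b)\,da\longrightarrow\big(\varphi(\psi_0(x)),0,0\big)\qquad\text{in every }C^n(K_0).$$

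Fix a small $b$, and replace the integral by a Riemann sum. Its finitely many terms are limits, as $\alpha\to\infty$, of fields of constant markets. This follows from the implicit function theorem, since the Jacobian of $aF^a+bF^b$ still has positive column sums.

The weights in the Riemann sum add up to approximately $\int\nu/\log(1/b)<1$. Use them as the probabilities of a lottery, and give the remaining probability to a neutral market. Lemma 3.2 gives the required field. By (7.1), the ceilings are $(\sup\varphi,0)$ up to an arbitrarily small error. ∎
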